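# Oscillation and PSPACE-Hardness of the SPA for Factor Graphs based on Doubly Lorentzian Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

[Huang and Vontobel, 2024] studies bipartite standard factor graphs (S-FGs) built from multi-affine homogeneous real stable (MAHRS) polynomials. It describes the local marginal polytope and proves convexity properties of the Bethe free energy $F_B$. It also shows that the sum-product algorithm (SPA) finds the Bethe partition function $Z_B$ exponentially fast when a positive fixed point exists. More general polynomials are left as future work.

We consider *doubly Lorentzian* polynomials, a class containing all MAHRS polynomials and all matroid basis polynomials. The polytope and convexity results extend to this class by known arguments. We show that the convergence result does not.

We construct one finite set of doubly Lorentzian polynomials and a family of bounded-degree S-FGs built from it. In each S-FG, $F_B$ is convex in the edge beliefs, and there is a positive fixed point that is unique up to gauge and locally attracting. Let $E$ be the edge set. For the **undamped** SPA started from uniform messages, we prove the following.

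1. On some of these S-FGs the SPA **never converges**. Its estimate is alternately at least $2^{|E|}Z_B$ and at most $2^{-|E|}Z_B$.
2. On others it converges, but only after **$2^{\Omega(|E|)}$ iterations**.
3. Deciding whether it converges is **PSPACE-hard**.

The polynomials have a large, unspecified degree and unequal coefficients. Unweighted matroids are not settled here.

**Outline.** Section 1 illustrates the mechanism. Sections 2–4 give the setup and the results, Sections 5–7 give the proofs, and Section 8 discusses related work.

## 1. An introductory example

Let a function node receive log-ratio messages $\theta$ and send $\eta$. Its edge beliefs are $\beta=\sigma(\theta+\eta)$, where $\sigma(t)=1/(1+e^{-t})$. In the S-FGs considered here, each node contributes a convex term to $F_B$, with gradient $(\theta-\eta)/2$ at $\beta$. Any two input–output pairs therefore satisfy
$$\langle\beta-\beta',\,(\theta-\eta)-(\theta'-\eta')\rangle\ge0 .$$

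Test this inequality on the quarter turn $\pm s(1,2)\mapsto\pm s(2,-1)$, with $s>0$. The left side is
$$2s\big(3\tanh(s/2)-\tanh(3s/2)\big)>0 .$$
So convexity leaves room for a node that rotates messages without shrinking them. The room comes entirely from the saturation of $\tanh$, and linearization does not see it.

We will show that doubly Lorentzian polynomials can realize such behavior, and that the resulting oscillation can drive a computation.

## 2. Setup

**Definition.**

1. A local function $f$ on the subsets of an edge set $I$ has the polynomial $p(L)\triangleq\sum_S f(S)L^S$ and the **dual** polynomial $p^*(L)\triangleq\sum_S f(S)L^{I\setminus S}$. We assume that $p\ne0$ is homogeneous of degree $r$, with nonnegative coefficients.
2. The polynomial $p$ is **Lorentzian** if its support is the set of bases of a matroid and, for each set $R$ of $r-2$ variables, the Hessian of $\partial^Rp$ has at most one positive eigenvalue [Brändén and Huh, 2020].
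3. It is **doubly Lorentzian** if both $p$ and $p^*$ are Lorentzian. The condition on $p^*$ is the multi-affine case of the dually Lorentzian property of [Ross et al., 2023].
4. An S-FG $\mathsf N$ is a bipartite graph with binary variables on its edges and local functions at its nodes. We call the left nodes **rows** and the right nodes **columns**. The set $\mathcal C$ of valid configurations is assumed nonempty.

By [Brändén and Huh, 2020], Lorentzian polynomials are log-concave on the positive orthant, and they include the MAHRS polynomials and the matroid basis polynomials. Both subclasses are closed under duality, so they are doubly Lorentzian.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Balls of messages are taken in the maximum norm.

## 3. Graphical-model-based approximation method

### The SPA

A node receiving $\theta$ has the belief $\nu_\theta(S)\propto f(S)e^{\theta(S)}$, where $\theta(S)=\sum_{e\in S}\theta_e$. Let $X$ be the indicator vector of $S\sim\nu_\theta$, with mean $\beta$ and covariance matrix $C$. The node sends
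$$T(\theta)_e\triangleq\log\frac{\beta_e}{1-\beta_e}-\theta_e .$$
We have $\partial T_e/\partial\theta_e=0$ and $\partial T_e/\partial\theta_g=C_{eg}/C_{ee}$ for $g\neq e$. Each row of this Jacobian sums to $-1$, because $|S|$ is constant.

In iteration $t$, the rows receive $\theta^t\in\mathbb R^E$ and send $\eta^t$. The columns then answer with $\theta^{t+1}$. Uniform initialization means $\theta^0=0$. A **gauge change** adds one constant to all entries of $\theta$ and subtracts it from all entries of $\eta$.

As in [Vontobel, 2013], the SPA estimates $Z_B$ by
$$Z^\#(\theta,\eta)\triangleq\frac{\prod_{\text{rows}}p(e^{\theta})\prod_{\text{columns}}p(e^{\eta})}{\prod_{e\in E}(1+e^{\theta_e+\eta_e})}.$$

### The Bethe free energy

Put $h(t)\triangleq t\log t+(1-t)\log(1-t)$. For each node, put $P(\beta)\triangleq\sup_\theta(\langle\theta,\beta\rangle-\log p(e^\theta))$. Minimizing over the function-node beliefs gives [Straszak and Vishnoi, 2019]
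$$F_B(\beta)=\sum_{\text{nodes}}\Big(P(\beta_I)-\tfrac12\sum_{e\in I}h(\beta_e)\Big),\qquad Z_B=\exp(-\min F_B).$$
A positive SPA fixed point gives a stationary point $\beta$ of $F_B$, at which $Z^\#=e^{-F_B(\beta)}$ [Yedidia et al., 2005].

### Known results

We claim no novelty for the next statement. The idea of combining the log-concavity of a polynomial and of its dual is from [Anari et al., 2021].

**Proposition 1.** *If all local polynomials are doubly Lorentzian, then the projection of the local marginal polytope on the edges is $\operatorname{conv}(\mathcal C)$, and each node's term in $F_B$ is convex. In particular, $Z^\#=Z_B$ at every positive fixed point.*

*Proof.* The projection is the intersection of two matroid base polytopes. This is the convex hull of the common bases [Edmonds, 1970].

Log-concavity of $p$ and of $p^*$ gives $C\preceq\operatorname{diag}(\beta)$ and $C\preceq\operatorname{diag}(1-\beta)$. In the relative interior of the domain of $P$, a tangent vector $\xi$ satisfies
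$$\xi^{\mathsf T}\nabla^2P\,\xi=\sup_z\,(2z^{\mathsf T}\xi-z^{\mathsf T}Cz).\tag{1}$$
This is at least $\sum_e\xi_e^2/\beta_e$ and at least $\sum_e\xi_e^2/(1-\beta_e)$, with constant coordinates omitted. The average of the two bounds is $\frac12\sum_eh''(\beta_e)\xi_e^2$. Convexity extends to the boundary by continuity. ∎

## 4. Main results

A **rule** is a map $\Gamma:Q^3\to Q\cup\{\mathrm{halt}\}$, where $Q=\{1,\dots,q\}$. It acts on words $\mathbf c=\mathbf c^0\in Q^{\mathbb Z_n}$ by
$$c_i^{t+1}=\Gamma(c^t_{i-1},c^t_{i-2},c^t_{i-3}).$$
Let $t_*\le\infty$ be the first time at which a halt appears. The word is **orderly** if $t_*=\infty$ or if all cells halt at time $t_*$.

**Theorem 2.** *For every rule $\Gamma$ there are an integer $r$, a number $\delta>0$, and doubly Lorentzian polynomials $(p_c)_{c\in Q}$ of degree $r$ in $2r$ variables with the following property.*

*For every $n\ge4$ and $\mathbf c\in Q^{\mathbb Z_n}$ there is an S-FG $\mathsf N(\mathbf c)$ with $n$ rows and $2rn$ edges. Row $i$ has the polynomial $p_{c_i}$, every column has the polynomial $L_1+L_2$, and the graph depends only on $n$. Moreover:*

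1. *$F_B$ is convex and has a unique minimizer. There is a positive fixed point $\theta^*$, unique up to gauge. If $\|\theta^0-\theta^*\|\le\delta$, then the SPA converges exponentially fast to $\theta^*$, up to gauge.*
2. *Let $\mathbf c$ be orderly and $\|\theta^0\|\le\delta$. For all $t$ with $1\le t\le t_*-2$,*
$$Z^\#(\theta^t,\eta^t)\ge2^{|E|}Z_B,\qquad Z^\#(\theta^{t+1},\eta^t)\le2^{-|E|}Z_B .$$
*In the same range, every row has an edge whose belief is above $0.99$ when $t\equiv0\pmod4$ and below $0.01$ when $t\equiv2\pmod 4$.*
3. *Let $\mathbf c$ be orderly, $\|\theta^0\|\le\delta$, and $t_*<\infty$. Then the SPA converges to $\theta^*$, up to gauge, and both estimates converge to $Z_B$.*

**Corollary 3.** *There is one finite set of doubly Lorentzian polynomials whose S-FGs $\mathsf N(\mathbf c)$ satisfy part 1 of Theorem 2 and, for $\theta^0=0$, also the following.*

1. *For each $n\geq4$, there is a word for which the beliefs do not converge and the bounds of part 2 hold for all $t\ge1$.*
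2. *For each $n\geq4$, there is a word for which the SPA converges, but the bounds of part 2 hold for all $1\le t\le2^n$.*
3. *Given $\mathbf c$, deciding whether the beliefs converge is PSPACE-hard.*

The failure also occurs for binary matrices with prescribed row and column sums, the starting point of [Huang and Vontobel, 2024].

**Corollary 4.** *For some $r$, there is an S-FG with doubly Lorentzian local polynomials whose valid configurations are all binary $2r\times2r$ matrices with row and column sums $r$. It has a positive fixed point, but the beliefs of the uniformly initialized SPA do not converge.*

### Comments

- The radius $\delta$ does not depend on $n$. The oscillation is thus not an artifact of exactly symmetric initial messages.
- Along the trajectories in parts 2 and 3 of Theorem 2, every node belief is pairwise negatively correlated at every iteration (Lemma 5(a)). So observing this property during a run does not certify convergence.
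- The obstacle lies in the algorithm. Finding $Z_B$ is a convex problem, and the partition function itself has a fully polynomial randomized approximation scheme. The latter follows from [Chen and Liu, 2026, Theorem 1.6], applied to the product of the row polynomials and the product of the dual column polynomials.

## 5. Local functions with prescribed messages

**Definition.** A **table** with $d$ **ports** is a finite family of entries $(x^j,y^j)\in\mathbb R^d\times\mathbb R^d$, read as input and output. Put
$$m^j\triangleq\tanh\frac{x^j+y^j}2,\qquad v^j\triangleq\frac{x^j-y^j}2 .$$
The **cost** of a step $j\to k$ is $\langle v^j,m^j-m^k\rangle$. The table is **passive** if every cycle through two or more distinct entries has positive total cost.

This is strict cyclic monotonicity [Rockafellar, 1966]. It implies that the points $m^j$ are distinct. It also gives numbers $\alpha_j$ with
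$$\alpha_k>\alpha_j+\langle v^j,m^k-m^j\rangle\qquad(j\ne k).\tag{2}$$
To obtain them, lower all costs slightly, and let $\alpha_j$ be the least cost of a possibly empty path starting at $j$.

We represent port $s$ by two blocks $I_s^+$ and $I_s^-$ of $M$ edges each. Let $\iota$ be an involution of the edge set $I$ that exchanges $I_s^+$ and $I_s^-$ for every $s$. For $x\in\mathbb R^d$, let $\hat x\in\mathbb R^I$ equal $\pm x_s$ on $I_s^\pm$.

**Lemma 5.** *Fix a passive table and numbers satisfying (2). For every sufficiently small $\delta>0$ there is $\kappa>0$ such that, for all large $M$, there is a doubly Lorentzian polynomial $p$ whose support consists of all $dM$-subsets of $I$ and which satisfies the following for every $j$.*

- *(a) If $\|\theta-\hat x^j\|\le2\delta$, then $-\partial T/\partial\theta$ is a stochastic matrix whose off-diagonal entries are at least $\kappa/M$.*
- *(b) There is a map $\tau:\mathbb R^d\to\mathbb R^d$ with $T(\hat x)=\widehat{\tau(x)}$. It maps the $\delta$-ball around $x^j$ into the $\delta$-ball around $y^j$ as a strict contraction.*
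- *(c) $\big|\frac1M\log p(e^{\hat x^j})-\langle x^j,m^j\rangle+\alpha_j\big|\le d$.*

*Proof.* **Step 1: a potential.** For $b=(b^+,b^-)\in\mathbb R^{2d}$, use the coordinates $m=b^+-b^-$ and $w=b^++b^--\mathbf 1$. Let $b^j$ be the point with $m=m^j$ and $w=0$. Choose $\varepsilon>0$ so that all entries of all $b^j$ lie in $(\varepsilon,1-\varepsilon)$.

Define $\varphi\in C^2(\mathbb R)$ by $\varphi''(t)=1/\max(t,\varepsilon)$ and $\varphi(t)=t\log t$ for $t\ge\varepsilon$. Let $\Phi(b)\triangleq\sum_{l=1}^{2d}\varphi(1-b_l)$, and let $U(m)$ be the value of $\Phi$ at $(m,w=0)$. Near $m^j$ we have $U(m)=\sum_sh(\frac{1+m_s}2)$, so $\nabla U(m^j)=(x^j+y^j)/2$. Put
$$\ell_j(b)\triangleq\alpha_j-U(m^j)-\langle y^j,m-m^j\rangle .$$

We construct a smooth function $\Psi$ on a neighborhood of $[0,1]^{2d}$ such that

- (i) $\Psi$ is even in $w$;
- (ii) $\nabla^2\Psi\succeq-(1-\gamma_0)\nabla^2\Phi$ on $[0,1]^{2d}$, for some $\gamma_0\in(0,1)$;
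- (iii) $\Psi=\ell_j$ near each $b^j$.

Call a function *admissible* if its sum with $\Phi$ is locally strongly convex. Convex functions are admissible, and so is the maximum of two admissible functions. We work on $\Omega=(-1,2)^{2d}$. Let
$$A(m)\triangleq\max_j\big(\alpha_j+\langle v^j,m-m^j\rangle+\gamma|m-m^j|+\gamma|m-m^j|^2\big).$$
By (2), we can choose $\gamma>0$ so that only the $j$-th term attains the maximum at $m^j$. The function $A-\gamma|m|^2$ is convex.

The $C^2$ function $\gamma|m|^2+\Phi(b)-U(m)$ equals $\gamma|m|^2$ when $w=0$. Its Hessian is bounded on $\Omega$. By uniform continuity, the $mm$-block of the Hessian is at least $\gamma$ times the identity for $|w|<w_0$, with some $w_0>0$. Taking a Schur complement shows that
$$\Psi_1\triangleq A(m)-U(m)+\Lambda|w|^2$$
is admissible on $\Omega\cap\{|w|<w_0\}$ when $\Lambda$ is large.

Let $\Psi_2\triangleq\max(\Psi_1,\Lambda'|w|^2-\Lambda'')$. Choose $\Lambda''$ and then $\Lambda'$ so that, on $\overline\Omega$, the first argument is larger when $w=0$ and the second is larger when $|w|\ge w_0/2$. Then $\Psi_2$ is admissible on $\Omega$. Near $b^j$,
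$$\Psi_2-\ell_j=\gamma|m-m^j|+O(|m-m^j|^2)+\Lambda|w|^2 .$$
This difference vanishes at $b^j$ and is positive on the rest of a small closed Euclidean ball around $b^j$. Take these balls disjoint. On the $j$-th ball, replace $\Psi_2$ by $\max(\Psi_2,\ell_j+\varepsilon_0)$, where $\varepsilon_0>0$ is so small that nothing changes near any boundary. Then subtract $\varepsilon_0$ everywhere. The result $\Psi_3$ is admissible and satisfies (i) and (iii).

By compactness, $\Psi_3+\Phi$ is strongly convex on $[-\frac12,\frac32]^{2d}$. Let $\Psi$ be the convolution of $\Psi_3$ with a smooth radial probability kernel of small support. This preserves (i) and (iii). Convolution also preserves the modulus of strong convexity, and it changes the continuous Hessian $\nabla^2\Phi$ by an arbitrarily small amount. So $\nabla^2\Psi+\nabla^2\Phi$ is uniformly positive definite on $[0,1]^{2d}$. Since $\nabla^2\Phi$ is bounded, (ii) follows.

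**Step 2: the polynomial is doubly Lorentzian.** For $S\subseteq I$, let $b(S)$ list the fractions of the $2d$ blocks that lie in $S$, and let $\omega(S)\triangleq e^{-M\Psi(b(S))}$. Define $f(S)=\omega(S)$ if $|S|=dM$, and $f(S)=0$ otherwise. The support is a uniform matroid.

Let $|R|=dM-2$ and $b=b(R)$. After a positive diagonal congruence, the Hessian of $\partial^Rp$ on $I\setminus R$ becomes a matrix $W$ with zero diagonal and
$$W_{eg}=\frac{\omega(R+e+g)\,\omega(R)}{\omega(R+e)\,\omega(R+g)}=1-\frac{\partial_l\partial_{l'}\Psi(b)}M+O(M^{-2}).$$
Here $l$ and $l'$ are the blocks of $e$ and $g$, and the error is uniform in $R$.

Let $z\in\mathbb R^{I\setminus R}$ have sum zero and block sums $Z_l$. Block $l$ has $M(1-b_l)$ elements outside $R$, and $(1-b_l)\varphi''(1-b_l)\le1$. The Cauchy–Schwarz inequality therefore gives $Z^{\mathsf T}\nabla^2\Phi(b)Z\le M|z|^2$. By (ii),
$$z^{\mathsf T}Wz=-|z|^2-\frac{Z^{\mathsf T}\nabla^2\Psi(b)Z}M+O(M^{-1})|z|^2\le-\big(\gamma_0-O(M^{-1})\big)|z|^2 .$$
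For large $M$, the matrix $W$ is negative definite on a hyperplane, so $p$ is Lorentzian. By (i), $f(I\setminus S)=f(\iota S)$. Hence $p^*$ is $p$ with its variables renamed, and it is Lorentzian too.

**Step 3: concentration.** Let $H(b)\triangleq\sum_lh(b_l)$. At $\theta=\hat x^j$, Stirling's formula shows that the sets with block fractions $b$ have total weight
$$\exp\big(M(\langle x^j,m\rangle-H(b)-\Psi(b))+O(\log M)\big).$$
The function multiplying $M$ is strictly concave, by (ii) and $\nabla^2H\succeq\nabla^2\Phi$. By (iii), its gradient vanishes at $b^j$. The entries of $b^j$ sum to $d$, so feasible fractions approximate $b^j$ to within $O(1/M)$. There are only polynomially many fractions. Hence $b(S)$ concentrates exponentially at $b^j$, and
$$\tfrac1M\log p(e^{\hat x^j})\to\langle x^j,m^j\rangle-U(m^j)-\alpha_j .$$
Since $|U(m^j)|\le d\log2$, this proves (c). By symmetry within blocks, the edge beliefs tend to the entries of $b^j$. Thus
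$$\|T(\hat x^j)-\hat y^j\|\to0.\tag{3}$$

The same concentration holds with $\ell_j$ in place of $\Psi$. That replacement turns $\nu_\theta$ into
$$\tilde\nu_\theta(S)\propto e^{(\theta+\hat y^j)(S)},\qquad|S|=dM .$$
The two measures agree when conditioned on $b(S)$ lying in the neighborhood from (iii). At $\theta=\hat x^j$, each gives the complementary event probability at most $e^{-\gamma_1M}$, for some $\gamma_1>0$. Moving $\theta$ by at most $2\delta$ multiplies probabilities by at most $e^{4\delta dM}$.

Take $\delta\le\gamma_1/(8d)$. Then $\nu_\theta$ and $\tilde\nu_\theta$ are exponentially close in total variation, uniformly for $\|\theta-\hat x^j\|\le2\delta$.

**Step 4: negative correlation.** On this ball, the weights $\lambda_e=e^{\theta_e+\hat y^j_e}$ lie in $[1/K,K]$, with $K\geq 1$ independent of $M$. Put $r=dM$. Fix $e\ne g$, and let $a_k$ be the elementary symmetric polynomials in the other $2r-2$ weights. Under $\tilde\nu_\theta$,
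$$-\operatorname{Cov}(X_e,X_g)=\frac{\lambda_e\lambda_g\,(a_{r-1}^2-a_ra_{r-2})}{\big(a_r+(\lambda_e+\lambda_g)a_{r-1}+\lambda_e\lambda_ga_{r-2}\big)^2}.$$
Newton's inequality gives $a_{r-1}^2-a_ra_{r-2}\ge a_{r-1}^2/r$. Double counting gives $a_r\le Ka_{r-1}$ and $a_{r-2}\le Ka_{r-1}$. So the right side is at least $1/(16K^8r)$. By Step 3, half of this bound holds under $\nu_\theta$ for large $M$. The formula for the Jacobian in Section 3 now gives (a).

**Step 5: contraction.** The belief $\nu_{\hat x}$ is invariant under permutations within blocks and under $S\mapsto\iota(I\setminus S)$. Hence $T(\hat x)$ has the form $\widehat{\tau(x)}$.

Let $x$ and $x'$ lie in the $\delta$-ball around $x^j$. By (a), $T(\hat x')_e-T(\hat x)_e$ is a weighted average of the entries of $\hat x-\hat x'$. Each of the $2dM-2\ge M$ entries outside $\{e,\iota e\}$ has weight at least $\kappa/M$, and these entries sum to zero. Subtracting $\kappa/M$ from their weights gives
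$$\|\tau(x)-\tau(x')\|\le(1-\kappa)\|x-x'\| .$$
By (3), $\|\tau(x^j)-y^j\|\le\kappa\delta$ for large $M$. This proves (b). ∎

## 6. A table that runs a cellular automaton

### The graph

A column with polynomial $L_1+L_2$ negates the message arriving on one edge and sends it along the other. We **link** two ports of different rows by $2M$ such columns.

- A *positive* link matches each block with the block of opposite sign. It carries the output of either port to the input of the other.
- A *negative* link matches blocks of equal sign. It carries the negated output.

Each row has $d=14$ ports. They form pairs $\mathsf P_k=(\mathsf P_{k,1},\mathsf P_{k,2})$ and $\mathsf D_k=(\mathsf D_{k,1},\mathsf D_{k,2})$ for $k=1,2,3$, together with two further ports $\mathsf G_1,\mathsf G_2$. For each $i\in\mathbb Z_n$, link

1. $\mathsf P_{k,1}$ of row $i$ positively to $\mathsf D_{k,2}$ of row $i+k$;
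2. $\mathsf P_{k,2}$ of row $i$ negatively to $\mathsf D_{k,1}$ of row $i+k$;
3. $\mathsf G_1$ of row $i$ negatively to $\mathsf G_2$ of row $i+1$.

Let $J(y_1,y_2)\triangleq(-y_2,y_1)$. An output $y\in\mathbb R^2$ at $\mathsf P_k$ arrives at $\mathsf D_k$ as $Jy$. An output $y$ at $\mathsf D_k$ arrives at $\mathsf P_k$ as $-Jy$.

### The table

Let $u=(1,0)$, and let $z$ range over the four **phases** $J^tu$. Let $c=(c_1,c_2,c_3)$ range over $Q^3$. Given $a,B>0$, each letter $c_0\in Q$ defines the following table. Each cell shows input $\mapsto$ output.

| Entry | $\mathsf P_k$ | $\mathsf D_k$ | $\mathsf G_1,\mathsf G_2$ |
|---|---|---|---|
| start | $0\mapsto(a+c_0)u$ | $0\mapsto-au$ | $0\mapsto-B$ |
| run$(z,c)$, if $\Gamma(c)\ne$ halt | $az\mapsto(a+\Gamma(c))z$ | $(a+c_k)z\mapsto-az$ | $B\mapsto-B$ |
| stop$(z,c)$, if $\Gamma(c)=$ halt | $az\mapsto0$ | $(a+c_k)z\mapsto-az$ | $B\mapsto-B$ |
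| drain$(z)$ | $az\mapsto0$ | $0\mapsto0$ | $B\mapsto-B$ |
| rest | $0\mapsto0$ | $0\mapsto0$ | $B\mapsto-B$ |

Give row $i$ the table of the letter $c_i^0$, where $\mathbf c^0$ is orderly. If all rows obey their tables exactly and begin with input zero, induction gives the following **ideal trajectory**.

- At time $0$, every row uses its start entry.
- At times $1\le t\le t_*$, row $i$ uses the run or stop entry with phase $J^tu$ and letters $(c^{t-1}_{i-1},c^{t-1}_{i-2},c^{t-1}_{i-3})$.
- If $t_*<\infty$, all rows drain at time $t_*+1$ and rest from then on.

**Lemma 6.** *The tables are passive if $a$ is large in terms of $q$, and $B$ is large in terms of $a$ and $q$.*

*Proof.* Call the run and stop entries *active*. Apart from the start entry, the values of $(m,v)$ are as follows.

- At $\mathsf D_k$, active entries have $(\tanh(c_k/2)z,\ (a+c_k/2)z)$.
- At $\mathsf P_k$, run entries have $(\tanh(a+\Gamma(c)/2)z,\ -\Gamma(c)z/2)$.
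- At $\mathsf P_k$, stop and drain entries have $(\tanh(a/2)z,\ az/2)$.
- At $\mathsf G_1$ and $\mathsf G_2$, the value is $(0,B)$.
- All remaining values are $(0,0)$.

Costs add over ports, and the number of entries depends only on $q$. First consider a cycle avoiding the start entry, and let $a\to\infty$. The $\mathsf G$ ports contribute zero.

At $\mathsf P_k$, a step leaving a stop or drain entry costs at least $-\frac a2(1-\tanh\frac a2)=-o(1)$. A step leaving a run entry costs at least $-q$. It costs $o(1)$ if it goes to an active entry of the same phase.

Let $\zeta^j$ be the phase of entry $j$ if it is active, and zero otherwise. At $\mathsf D_k$, the part $a\zeta^j$ of $v^j$ contributes
$$a\sum_{j\to j'}\langle\zeta^{j'}-\zeta^j,\,m^{j'}\rangle ,$$
where $m$ is restricted to $\mathsf D_k$. Every summand is nonnegative. A summand is at least $\tanh\frac12$ if $j'$ is active and $\zeta^j\ne\zeta^{j'}$. The rest of the cost at $\mathsf D_k$ is $O(1)$. There are three cases.

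1. *The cycle contains an active entry, and $\zeta$ is not constant on it.* The total cost is at least $a\tanh\frac12-O(1)>0$.
2. *All entries are active and have the same phase.* The $\mathsf D$ ports contribute
$$\sum_k\sum_{c\to c'}\frac{c_k}2\Big(\tanh\frac{c_k}2-\tanh\frac{c'_k}2\Big).$$
The triples are distinct, so this is positive by the rearrangement inequality. It does not depend on $a$, while the $\mathsf P$ ports contribute at least $-o(1)$.
3. *No entry is active.* The $\mathsf D$ ports contribute zero. At the $\mathsf P$ ports, $v=\lambda m$ for one constant $\lambda>0$. The total cost is $\frac\lambda2\sum_{j\to j'}|m^j-m^{j'}|^2>0$.

Now fix $a$, and consider a cycle through the start entry. That entry has $(m,v)=(-\tanh\frac B2,\frac B2)$ at each $\mathsf G$ port. Each such port therefore contributes $\frac B2\tanh\frac B2$ to the cycle. The other ports contribute an amount independent of $B$, so the total is positive for large $B$. ∎

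## 7. Proofs of the main results

### Proof of Theorem 2

Choose $a$ large in terms of $q$, and then choose $B$ as in Lemma 6. Apply Lemma 5 to the $q$ tables with common $\delta\le\frac12$ and $M$. This gives the polynomials $p_c$, with $r=14M$. The graph is that of Section 6. Call a message vector *symmetric* if it has the form $\hat x$ at every row.

**The fixed point.** By Lemma 5(b), one SPA iteration is a strict contraction of the set of symmetric vectors within $\delta$ of the rest inputs. So this set contains a fixed point $\theta^*$. By Proposition 1, $F_B$ is convex and is minimized by the beliefs $\beta^*$ of this fixed point.

At $\theta^*$, the covariance matrix $C$ of a row has zero row sums and negative off-diagonal entries. Since a row has at least three edges, every $z\neq0$ satisfies
$$z^{\mathsf T}Cz=\sum_{e<g}|C_{eg}|(z_e-z_g)^2<2\sum_eC_{ee}z_e^2 .$$
Taking $z_e=\xi_e/(2C_{ee})$ in (1) shows that each row's term in $F_B$ has a positive definite Hessian at $\beta^*$. Hence $\beta^*$ is the only minimizer.

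Every positive fixed point therefore has the beliefs $\beta^*$. Because each row is supported on all $r$-subsets, the beliefs determine its incoming messages up to an additive constant. The column equations force adjacent rows to have the same constant. Thus the fixed point is unique up to gauge.

**Convergence near the rest inputs.** Suppose that $\theta^t$ is within $2\delta$ of the rest inputs. Integrating the Jacobian in Lemma 5(a) gives
$$\theta^{t+1}-\theta^*=K_t(\theta^t-\theta^*),$$
where $K_t$ is stochastic. Let $\bar e$ denote the other edge in the column of $e$. Then $(K_t)_{eg}\ge\kappa/M$ for every edge $g\neq\bar e$ in the row of $\bar e$.

This pattern of positive entries is primitive: adjacent rows share at least $2M$ columns, and the graph of rows is connected and contains a triangle. So products of a fixed number of consecutive $K_t$ have all entries bounded below by a positive constant. A trajectory that stays within $2\delta$ of the rest inputs therefore converges exponentially fast to $\theta^*$ plus a constant vector.

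Stochastic matrices do not increase $\|\cdot\|$. Hence this applies whenever $\|\theta^0-\theta^*\|\le\delta$, which proves part 1.

**Following the ideal trajectory.** Let $\bar\theta^t$ be the trajectory started at $0$. By Lemma 5(b) and induction, it is symmetric and stays within $\delta$ of the ideal inputs. If $\|\theta^0\|\le\delta$, then Lemma 5(a) and induction give $\|\theta^t-\bar\theta^t\|\le\delta$ for all $t$. So all inputs and outputs stay within $2\delta$ of the ideal ones.

If $t_*<\infty$, the trajectory is within $2\delta$ of the rest inputs from time $t_*+2$ on, and hence converges. The function $Z^\#$ is continuous and gauge invariant. This proves part 3.

In a run entry of phase $\pm u$, an edge in the positive block of $\mathsf P_{1,1}$ has ideal belief $\sigma(\pm(2a+\Gamma(c)))$. For large $a$, this proves the statement about beliefs in part 2.

**The estimates.** From here on, $O(1)$ depends only on $q$. Every partial derivative of $\log Z^\#$ is a difference of two probabilities. Replacing actual messages by ideal ones therefore changes $\log Z^\#$ by $O(1)Mn$. The same holds when $\theta^*$ and its outgoing messages, which give $Z_B$, are replaced by the rest values.

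Let $1\le t\le t_*-2$, so that run entries are used at times $t$ and $t+1$. We compare each factor of $Z^\#$ with its value at rest. All contributions below are logarithms divided by $M$.

*Rows.* For a run entry $j$, put $\mu=\sum_k\tanh(c_k/2)\le3\tanh(q/2)$. Then
$$\langle x^j,m^j\rangle=(3+\mu)a+O(1).$$
The rest entry has $m=0$, and its $v$ is supported on the $\mathsf G$ ports, where $m^j=0$. Applying (2) in both directions gives
$$0<\alpha_j-\alpha_{\rm rest}<\langle v^j,m^j\rangle=\mu a+O(1).$$
By Lemma 5(c), each row contributes between $3a-O(1)$ and $(3+\mu)a+O(1)$.

*Columns.* A link of sign $\pm$ whose ends have outputs $y$ and $y'$ contributes $|y\pm y'|+O(1)$. There are six links from the $\mathsf P$ ports of each row. Each has one output of magnitude $a+O(1)$ and one output equal to zero. The $\mathsf G$ links are as at rest. The total is $6a+O(1)$ per row.

*Edges.* A port with input $x$ and output $y$ contributes $-|x+y|+O(1)$. For $(\theta^t,\eta^t)$, three ports have $|x+y|=2a+O(1)$ and the others have $|x+y|=O(1)$. The total is $-6a+O(1)$ per row. For $(\theta^{t+1},\eta^t)$, the input and output phases are orthogonal. All twelve $\mathsf P$ and $\mathsf D$ ports then have $|x+y|=a+O(1)$, giving $-12a+O(1)$ per row.

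Adding the contributions, we obtain
$$\frac1{Mn}\log\frac{Z^\#(\theta^t,\eta^t)}{Z_B}\ge3a-O(1),$$
$$\frac1{Mn}\log\frac{Z^\#(\theta^{t+1},\eta^t)}{Z_B}\le-3\big(1-\tanh\tfrac q2\big)a+O(1).$$
Since $|E|=28Mn$, choosing $a$ large in terms of $q$ proves part 2. ∎

### Proof of Corollary 3

We use the firing squad theorem [Waksman, 1966]. It provides one finite radius-one cellular automaton with the following property. Take a line of any length $n\geq2$ with marked ends, whose left cell is in a special state and whose other cells are quiescent. Then all cells enter the firing state for the first time at the same step.

A deterministic Turing machine confined to $n$ cells is simulated step by step by a radius-one automaton. Write the tape, with marked ends, around $\mathbb Z_n$. When the machine accepts, let its head walk to the left end and start a firing squad on a separate track. Identify firing with halt. When the machine rejects, let the tape remain unchanged forever.

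Composing each step with a rotation by two cells gives a rule of the form in Section 4. Every initial configuration of the machine gives an orderly word, and $t_*<\infty$ exactly when the machine accepts.

Apply this construction to three machines:

1. one that rejects immediately;
2. one that runs an $n$-bit counter for more than $2^n+2$ steps and then accepts;
3. one that decides a PSPACE-complete language, padded so that the computation fits in the input cells.

Combine the three rules on disjoint alphabets, with arbitrary values on mixed triples. Theorem 2 for the combined rule gives all three claims. ∎

### Proof of Corollary 4

Take $q=1$ and $\Gamma\equiv1$. Let $p$ be the resulting polynomial, and index its variables by $\mathbb Z_{2r}$.

Define an involution $e\mapsto e'$ of the variables by pairing ports as in Section 6, with the row indices ignored. There is now no negating column between two ports. So match blocks of equal sign for a positive link, and blocks of opposite sign for a negative link.

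Give every row and every column of a $2r\times2r$ matrix the polynomial $p$. Let entry $(i,j)$ be the variable $e=i+j$ of row $i$ and the variable $e'$ of column $j$. Each node then uses each variable once. The valid configurations are exactly the binary matrices with all row and column sums $r$.

Starting from uniform messages, all rows behave identically, and so do all columns. By Lemma 5(b), they follow the ideal trajectory to within $\delta$, with the rows taking the even times and the columns the odd times. The rows alternate between the phases $u$ and $-u$, so their beliefs do not converge. The contraction around the rest entry gives a positive fixed point. ∎

## 8. Future work and connection to other works

### Future work

- Does the undamped SPA converge whenever the local functions are indicator functions of matroid bases and a positive fixed point exists? Lemma 5 uses the weights in an essential way.
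- What is the smallest degree of a doubly Lorentzian counterexample? We have not estimated $M$.

### Connection to other works

- **Convergence.** The closest results are [Vontobel, 2013] for permanents and [Huang and Vontobel, 2024] for MAHRS polynomials. Theorem 2 shows that their convergence statements do not follow from the polytope and convexity properties, even when the fixed point is unique and locally attracting.
- **Non-convergence.** A minimum of the Bethe free energy can be an unstable fixed point [Heskes, 2002]. See also [Mooij and Kappen, 2005] and, for Gaussian models, [Watanabe, 2026]. Those failures are linear instabilities, whereas the fixed point here attracts a ball of fixed radius. We know of no earlier exponential iteration bound or hardness result for the SPA on bounded-degree S-FGs with finitely many local functions and a convex Bethe free energy.
- **Cycles of optimization methods.** Prescribing a cycle and then interpolating a convex function is an established technique [Goujaud et al., 2023]. Attracting cycles of a Bregman splitting method appear in [BDRS, 2026]. The additional step in Lemma 5 is to realize the interpolated function by a doubly Lorentzian polynomial with exact control of the signs of its correlations.
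- **Clocked computation.** Carrying information on a sustained oscillation is an old idea in circuit design, as in the parametron [Goto, 1959].

## Selected references

Anari, N., Oveis Gharan, S., and Vinzant, C. (2021). Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Math. J.*, 170(16).

[BDRS] (2026). When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.*, 192(3):821–891.

Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

Goto, E. (1959). The parametron, a digital computing element which utilizes parametric oscillation. *Proc. IRE*, 47(8).

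Goujaud, B., Dieuleveut, A., and Taylor, A. (2023). Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.*, 7.

Heskes, T. (2002). Stable fixed points of loopy belief propagation are local minima of the Bethe free energy. In *Adv. Neural Inf. Process. Syst. 15*, 359–366.

Huang, Y. and Vontobel, P. O. (2024). The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials. In *Proc. IEEE ISIT*.

Mooij, J. M. and Kappen, H. J. (2005). On the properties of the Bethe approximation and loopy belief propagation on binary networks. *J. Stat. Mech.*, P11012.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17(3):497–510.

Ross, J., Süss, H., and Wannerer, T. (2023). Dually Lorentzian polynomials. arXiv:2304.08399.

Straszak, D. and Vishnoi, N. K. (2019). Belief propagation, Bethe approximation, and polynomials. *IEEE Trans. Inf. Theory*, 65(7):4353–4363.

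Vontobel, P. O. (2013). The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory*, 59(3):1866–1901.

Waksman, A. (1966). An optimum solution to the firing squad synchronization problem. *Inform. Control*, 9(1):66–78.

Watanabe, Y. (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381.

Yedidia, J. S., Freeman, W. T., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inf. Theory*, 51(7):2282–2312.
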